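# A Short Proof of the Dimension Formulas for Optimal Partition Invariance, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenberg, Holder, Roos and Terlaky related the dimensions of the optimal sets of a primal and dual feasible linear or convex quadratic program to the dimensions of the sets of rim perturbations that preserve its optimal partition. We obtain these relations from the kernel and image of one linear map. This proves their linear theorem in full, and the first and third equations of their quadratic theorem as stated. Their second quadratic equation is proved when the costs are allowed to move with the right-hand sides. With the costs held fixed, as their displayed definition requires, a two-variable example shows that it is false. We prove the correct formula and determine exactly when the original one holds.

**Keywords:** linear programming, convex quadratic programming, optimal partition, sensitivity analysis, rank–nullity theorem.

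## 1 Introduction and Background

Let $A$ be an $m\times n$ matrix and $Q$ a symmetric positive semidefinite $n\times n$ matrix. We study the program

$$\min\{c^\top x+\tfrac12x^\top Qx : Ax=b,\ x\ge0\}$$

and its Wolfe dual

$$\max\{b^\top y-\tfrac12u^\top Qu : A^\top y+s-Qu=c,\ s\ge0\}.$$

All vectors are columns, and linear programming is the case $Q=0$. Both programs are assumed feasible at the given *rim data* $r=(b,c)$.

The *optimal partition* $(B|T|N)$ is defined whenever optimal solutions exist. An index $j$ belongs to $B$ if $x_j>0$ in some primal optimum, to $N$ if $s_j>0$ in some dual optimum, and to $T$ otherwise. Index sets used as subscripts select coordinates of vectors and columns of matrices. The dimension of a set is that of its affine hull, and $\operatorname{col}$ denotes column space.

Let $H$ consist of the directions $h=(\delta b,\delta c)$ such that the optimal partition at $r+\theta h$ is $(B|T|N)$ for all sufficiently small $\theta>0$. Put

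$$H_c=\{\delta c:(0,\delta c)\in H\},\qquad H_b=\{\delta b:(\delta b,0)\in H\},$$

$$\widehat H_b=\{\delta b:(\delta b,\delta c)\in H\text{ for some }\delta c\}.$$

Greenberg, Holder, Roos and Terlaky [9] give three dimension equations for linear programs (their Theorem 2.1) and three for quadratic programs (their Theorem 3.1). They define $H_b$ as above but call it a projection of $H$, a description that fits $\widehat H_b$. We prove five of their six equations as stated. The remaining one, part 2 of their Theorem 3.1, is true for $\widehat H_b$ and false in general for $H_b$, so we give the exact formula for each set. All references to [9] are to the preprint of December 2, 1996. The journal version has not been compared.

The only earlier argument we know for the quadratic theorem is the one in [9]. It imports two dimension formulas from Berkelaar, Roos and Terlaky [2], constructs a basis to find the dimension of the image of a null space, and reduces a $4\times3$ block matrix to derive two rank identities. It also takes for granted that a certain linear system characterizes invariance of the partition. Here a midpoint argument proves such a characterization, and the rank–nullity theorem does the rest. The only facts we quote are classical:

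* If both programs are feasible, both attain their optima and the optimal values agree. A feasible $x$ is optimal exactly when $A^\top y+s-Qx=c$ and $x^\top s=0$ for some $y$ and some $s\ge0$ [4, 5].
* If moreover $Q=0$, then $T=\emptyset$ [7].

Several ingredients have precedents. Treating the optimality conditions as a linear map on each complementary piece is the viewpoint of complementary cones, and Lemma 3.1 is the standard computation for monotone complementarity problems [3]. Invariance of the partition along intervals is studied in [1, 2, 6], and our midpoint step is a variant of the convex-combination arguments used in that literature. Multiparametric invariancy regions are described by Hladík [10] for linear programs and by Kheirfam [11] for strictly convex quadratic programs. For linear programs, the first equation reflects the familiar fact that a face and its normal cone have complementary dimensions [13]; see [12] for a recent use of normal fans in parametric programming.

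## 2 Linear Programs

Let $Q=0$, and denote the primal and dual optimal sets by $P^*$ and $D^*$. For $z=(x,y,s)$, define

$$Lz=(Ax,\ A^\top y+s)$$

and

$$Z(r)=\{z: Lz=r,\ x\ge0,\ s\ge0,\ x^\top s=0\}. \tag{1}$$

Complementary slackness says that $Z(r)=P^*\times D^*$. So that it can be reused in Section 3, the argument through Lemma 2.1 relies only on the linearity of $L$ and the following property:

> $(*)$ For all rim data $r'$, the set $Z(r')$ is the Cartesian product of a set of vectors $x$ and a set of pairs $(y,s)$.

By $(*)$, every optimal $x$ is complementary to every optimal $s$. Hence $B\cap N=\emptyset$, and likewise for the partition at any other rim data. Define the subspaces

$$V=\{z: x_j=0\text{ for }j\notin B,\ \ s_j=0\text{ for }j\notin N\},\qquad K=V\cap\ker L.$$

Then $Z(r)\subseteq V$, and $x^\top s=0$ throughout $V$. Averaging finitely many points of $Z(r)$ therefore gives a point $z^*\in Z(r)$ with $x^*_B>0$ and $s^*_N>0$.

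**Lemma 2.1** *Let $L$ be linear, let $(*)$ hold, and let $Z(r)\neq\emptyset$. Then the affine hull of $Z(r)$ is $z^*+K$, and $H=L(V)$.*

**Proof:** Let $v\in V$. When $|\theta|$ is small, $z^*+\theta v$ still has $x_B>0$ and $s_N>0$, so

$$z^*+\theta v\in Z(r+\theta Lv). \tag{2}$$

Taking $v\in K$, and noting that $Z(r)\subseteq z^*+K$, gives the first assertion.

If $h\in H$, choose a small $\theta>0$ and a point $z\in Z(r+\theta h)$. The partition is unchanged, so $z\in V$ and $h=L(z-z^*)/\theta\in L(V)$.

Conversely, let $h=Lv$ with $v\in V$, and let $\theta>0$ be small. By (2), the optimal partition $(B'|T'|N')$ at $r+\theta h$ exists and satisfies $B\subseteq B'$ and $N\subseteq N'$. Given any $z\in Z(r+\theta h)$, form the midpoint

$$\bar z=\tfrac12z+\tfrac12(z^*-\theta v).$$

We have $L\bar z=r$, and $\bar x$ and $\bar s$ are nonnegative with supports in the disjoint sets $B'$ and $N'$. Thus $\bar z\in Z(r)\subseteq V$. Since $z^*-\theta v\in V$, it follows that $z\in V$. As $z$ was arbitrary, $B'=B$ and $N'=N$, so $h\in H$. □

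The affine hull of a product is the product of the affine hulls. The direction spaces of the primal and dual optimal sets are therefore

$$\{x:(x,0,0)\in K\}\qquad\text{and}\qquad\{(y,s):(0,y,s)\in K\}. \tag{3}$$

The linear theorem now follows, without the assumptions in [9] of full row rank and nonempty strict interiors.

**Theorem 2.1** *If a linear program and its dual are feasible, then*

1. $\dim(P^*)+\dim(H_c)=n$.
2. $\dim(D^*)+\dim(H_b)=m$.
3. $\dim(P^*\times D^*)+\dim(H)=n+m$.

**Proof:** Since $T=\emptyset$, Lemma 2.1 gives $H=L(V)=H_b\times H_c$, with

$$H_b=\operatorname{col}(A_B),\qquad H_c=\{\delta c:\delta c_B\in\operatorname{col}(A_B^\top)\}.$$

The first space in (3) is $\{x:x_N=0,\ A_Bx_B=0\}=H_c^\perp$. In the second, $s=-A^\top y$, so that space is isomorphic to $\{y:A_B^\top y=0\}=H_b^\perp$. This proves 1 and 2, and their sum is 3. □

The identity $H=H_b\times H_c$, obtained along the way, is Greenberg's decoupling principle [8].

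## 3 Quadratic Programs

For general $Q$, keep definition (1), but with

$$Lz=(Ax,\ A^\top y+s-Qx).$$

Let $QP^*$ be the primal optimal set. As in [9], let $QD^*$ consist of the pairs $(y,s)$ that are dual optimal with $u=x$ for some $x\in QP^*$. The duality gap at $u=x$ is $x^\top s$, so $QP^*$ and $QD^*$ are the projections of $Z(r)$ onto $x$ and onto $(y,s)$. Requiring $u=x$ loses no optimal pair $(y,s)$: the gap in general is $x^\top s+\frac12(x-u)^\top Q(x-u)$, which forces $Qu=Qx$ at optimality.

**Lemma 3.1** *Property $(*)$ holds for positive semidefinite $Q$. In particular, $Z(r)=QP^*\times QD^*$.*

**Proof:** Let $z,z'\in Z(r')$. Then $A(x-x')=0$ and $Q(x-x')=A^\top(y-y')+(s-s')$, so

$$0\le(x-x')^\top Q(x-x')=-x^\top s'-x'^\top s\le0.$$

Hence $Qx=Qx'$ and $x^\top s'=0$, which gives $(x,y',s')\in Z(r')$. □

Lemma 2.1 and (3) thus apply to the new $L$. To state the corrected equation, let $M$ be the matrix $A$ with the rows of $Q$ indexed by $B$ appended below it, so that

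$$M_B=\begin{pmatrix}A_B\\Q_{BB}\end{pmatrix},\qquad M_T=\begin{pmatrix}A_T\\Q_{BT}\end{pmatrix}.$$

**Theorem 3.1** *If a convex quadratic program and its dual are feasible, then*

1. $\dim(QP^*)+\dim(H_c)=n-|T|+\operatorname{rank}(A_B\ A_T)-\operatorname{rank}(A_B)$.
2. $\dim(QD^*)+\dim(\widehat H_b)=m-\operatorname{rank}(A_B\ A_T)+\operatorname{rank}(A_B)$.
3. $\dim(QP^*\times QD^*)+\dim(H)=n+m-|T|$.
4. $\dim(QD^*)+\dim(H_b)=m-\operatorname{rank}(M_B\ M_T)+\operatorname{rank}(M_B)$.

**Proof:** By Lemma 2.1, the restriction of $L$ to $V$ has image $H$, and its kernel $K$ has dimension $\dim(QP^*)+\dim(QD^*)$. Since $\dim(V)=n+m-|T|$, equation 3 is the rank–nullity theorem.

A point $(0,y,s)$ lies in $K$ exactly when $s=-A^\top y$ and $(A_B\ A_T)^\top y=0$. By (3),

$$\dim(QD^*)=m-\operatorname{rank}(A_B\ A_T). \tag{4}$$

Equation 2 follows, because $H=L(V)$ gives $\widehat H_b=\operatorname{col}(A_B)$.

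Next, restrict $L$ to $\{z\in V:Ax=0\}$, which has codimension $\operatorname{rank}(A_B)$ in $V$. The kernel is still $K$, and the image is $\{0\}\times H_c$. Thus

$$\dim(K)+\dim(H_c)=n+m-|T|-\operatorname{rank}(A_B),$$

and subtracting (4) gives equation 1.

Finally, restrict $L$ to $\{z\in V:A^\top y+s-Qx=0\}$. The kernel is again $K$, and the image is $H_b\times\{0\}$. The defining equations indexed by $N$ determine $s_N$, and the others read $(M_B\ M_T)^\top\binom{y}{-x_B}=0$. Thus

$$\dim(K)+\dim(H_b)=m+|B|-\operatorname{rank}(M_B\ M_T). \tag{5}$$

For $x$ supported in $B$, semidefiniteness makes $Qx=0$ equivalent to $Q_{BB}x_B=0$, so $(x,0,0)\in K$ exactly when $M_Bx_B=0$. By (3), $\dim(QP^*)=|B|-\operatorname{rank}(M_B)$. Subtracting this from (5) gives equation 4. □

In [9], equation 2 is asserted with $H_b$ in place of $\widehat H_b$. That version can fail even when $Q=I$, $A$ has full row rank, and both programs are strictly feasible.

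**Example:** $\min\{x_2+\frac12(x_1^2+x_2^2):x_1+x_2=b,\ x\ge0\}$, at $b=1$.

For each $b>0$, strict convexity makes the optimal $x$ unique. The table exhibits a solution of the optimality conditions. Since $x_1>0$ forces $s_1=0$ and $y=x_1$, the pair $(y,s)$ is unique too.

| | $x$ | $y$ | $s$ | $B$ | $T$ | $N$ |
|---|---|---|---|---|---|---|
| $0<b<1$ | $(b,0)$ | $b$ | $(0,1-b)$ | $\{1\}$ | $\emptyset$ | $\{2\}$ |
| $b=1$ | $(1,0)$ | $1$ | $(0,0)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |
| $b>1$ | $(\frac{b+1}2,\frac{b-1}2)$ | $\frac{b+1}2$ | $(0,0)$ | $\{1,2\}$ | $\emptyset$ | $\emptyset$ |

Moving $b$ away from $1$ in either direction changes the partition. Hence $H_b=\{0\}$ and $\dim(QD^*)+\dim(H_b)=0$. The formula of [9] gives $1-1+1=1$, whereas equation 4 gives $1-2+1=0$. □

The error lies in identity (6) of Lemma 3.2 in [9]. In our notation it states

$$\operatorname{rank}(A_B\ A_T)+\operatorname{rank}(M_B)=\operatorname{rank}(M_B\ M_T)+\operatorname{rank}(A_B),$$

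which reads $2=3$ in the example. The next corollary shows that the original equation holds precisely when the perturbations decouple.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the three conditions below are equivalent, and they hold whenever $T=\emptyset$.*

1. $\dim(QD^*)+\dim(H_b)=m-\operatorname{rank}(A_B\ A_T)+\operatorname{rank}(A_B)$.
2. $\dim(H)=\dim(H_b)+\dim(H_c)$.
3. $H=H_b\times H_c$.

**Proof:** Theorem 3.1 gives $\dim(H)=\dim(\widehat H_b)+\dim(H_c)$, and shows that each of the first two conditions says $\dim(H_b)=\dim(\widehat H_b)$. The last two conditions are equivalent because $H$ is a subspace containing the subspace $H_b\times H_c$. If $T=\emptyset$, the first condition is equation 4 of the theorem. □

## 4 Concluding Comments

The optimal partition selects a coordinate subspace $V$ of dimension $n+m-|T|$, on which the optimality conditions act as a linear map. Its kernel gives the directions of the optimal set, and its image gives the perturbations that preserve the partition. Holding $b$ or $c$ fixed shrinks the domain and leaves the kernel unchanged, which is why one count handles all three kinds of perturbation.

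The correction does not affect the inequality $\dim(QD^*)+\dim(H_b)\le m$ noted in [9], or its equality case $T=\emptyset$, since both follow from equation 4. It does affect the claim that the dimensions of $H_b$ and $H_c$ add up to that of $H$ even without decoupling. By Corollary 3.1, additivity and decoupling are the same property.
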